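# Sharp Rates and Negative Edge Weights for the Decentralized Feature-Distributed Chambolle–Pock Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancelin, Bahmani and Romberg fit generalized linear models to feature-distributed data by running the Chambolle–Pock algorithm with the Laplacian of a network of $m$ agents. They suggest tuning the edge weights to improve their $O(1/T)$ guarantee. We determine how much can be gained, for Lipschitz losses and step sizes that obey the usual Chambolle–Pock condition. For any real weights whose Laplacian vanishes only on constants, the averaged iterate of the tuned method needs $\Theta(\Gamma/\epsilon)$ iterations in the worst case to reach a small normalized error $\epsilon$. Here $\Gamma$ is a rescaled biharmonic distance from the agent that holds the responses. On the worst network, $\Gamma$ has order $m^3$ with equal weights, $m^2$ with the best positive semidefinite Laplacian, and $m$ with the best signed one. In particular, every connected graph has a signed Laplacian with condition number $O(m)$. The order $m$ for $\Gamma$ is optimal on every tree. On the square lattice, negative weights reduce $\Gamma$ from order $m$ to the optimal order $\sqrt{m\log m}$.

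## 1 Introduction

Let $m\ge2$ agents occupy the vertices of a connected graph $G$. Agent $j$ holds a block $X_j\in\mathbb R^{n\times d_j}$ of the design matrix $X=[X_1\ \cdots\ X_m]$ and a closed convex regularizer $r_j$. Only agent 1 knows the responses, and hence the convex losses $\ell_i=\ell(\cdot,y_i)$. The goal is to minimize
$$F(\theta)=\frac1n\sum_{i=1}^n\ell_i\big((X\theta)_i\big)+\sum_{j=1}^m r_j(\theta_j).$$

Ancelin, Bahmani and Romberg [1] give each agent a dual vector $\lambda_j\in\mathbb R^n$ and enforce agreement through the Laplacian $L$ of $G$. With multipliers $V=[v_1\ \cdots\ v_m]$ and $z=(\theta,V)$, their saddle function is
$$\mathcal E(z,\lambda)=\sum_{j=1}^m\Big(r_j(\theta_j)+\frac1n\lambda_j^\top(X_j\theta_j+VLe_j)\Big)-\frac1n\sum_{i=1}^n\ell_i^*\big((\lambda_1)_i\big).$$
Suppose that the losses are $\rho$-Lipschitz, a minimizer has norm at most $R$, and $\|X\|\le\chi$, $\|L\|\le D$, $\|L^\dagger\|\le1/\delta$. They bound the excess risk after $T$ Chambolle–Pock iterations by
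$$\frac{2(\chi+D)R\rho}{(n/m)^{1/2}\,T}\sqrt{1+2\chi^2/\delta^2},\tag{1}$$
and remark that edge weights could be adjusted to improve this bound.

We ask how far such tuning can go. The formulation needs only that the kernel of $L$ consist of the constant vectors. It does not need $L$ to be positive semidefinite, and this freedom matters. On a path with weights $+1,-1,+1,\dots$ we have $(Lx)_i=\pm(x_{i-1}-x_{i+1})$ at interior vertices. The Laplacian has become a first difference, and its smallest nonzero singular value has order $1/m$ instead of $1/m^2$. We extend this effect to every network, and prove lower bounds that hold for all weights.

Section 2 describes the weighted iteration. Section 3 states the main results, and Section 4 evaluates them on specific networks. The proofs are in the appendices.

### 1.1 Related work

Weight design has mostly been studied for averaging. Xiao and Boyd [2] allow negative weights, but convergence of their iteration forces the Laplacian to be positive semidefinite. Metropolis weights give condition number $O(m^2)$ on every graph (see [3]), and nonnegative weights cannot do better on a path [4]. Vertex bottlenecks obstruct all nonnegative weightings [5, 6]. Both obstructions can fail for indefinite Laplacians.

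Network dependence can also be reduced by changing the algorithm, for instance through momentum [3] or Chebyshev acceleration [7]. For feature-distributed problems and the related coupled-constraint problems, see [8, 9, 10] for lower bounds and accelerated methods. Dependence linear in $m$ is therefore already available from other iterations. Here it comes from one fixed symmetric matrix in the unmodified iteration. Our lower bound is specific to that iteration, and is sharp for each graph, weighting and admissible pair of step sizes.

The biharmonic distance was introduced in [11], and [12] reduces its total by adding edges. Obtaining a first-order operator from staggered signs is an idea from lattice fermions [13]. Childs and Ge [14] used it for quantum search on periodic lattices, which is the closest precedent we know for our constructions. Our lattice weights follow that sign pattern, with a boundary correction that leaves only the constants in the kernel. Theorem 3(c) adapts spectral gap amplification [15], and our tree weights use the heavy-path decomposition [16].

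## 2 The weighted primal–dual algorithm

Give each edge of $G$ a real weight $w_{jk}=w_{kj}$, possibly zero or negative, and set
$$(Lx)_j=\sum_{k\sim j}w_{jk}(x_j-x_k).$$
We call $L$ *valid* if its kernel is spanned by the all-ones vector $\mathbf 1$. Let
$$K=\tfrac1n\big[\operatorname{diag}(X_1,\dots,X_m)\quad L\otimes I\big],\qquad h^*(\lambda)=\tfrac1n\textstyle\sum_i\ell_i^*((\lambda_1)_i),$$
and regard $r=\sum_jr_j$ as a function of $z$. Starting from zero, the algorithm of [1, 17] is
$$z^{t+1}=\operatorname{prox}_{\tau r}(z^t-\tau K^\top\lambda^t),\qquad
\lambda^{t+1}=\operatorname{prox}_{\sigma h^*}\big(\lambda^t+\sigma K(2z^{t+1}-z^t)\big).\tag{2}$$
Its output is $\bar\theta=\frac1T\sum_{t=1}^T\theta^t$. The weights enter only through sums over neighbors, so their signs do not affect the cost of an iteration.

## 3 Convergence guarantees and lower bounds

Fix $n\ge1$ and $\rho,R,\chi>0$. We consider all instances, with any block sizes, such that

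- each $\ell_i$ is $\rho$-Lipschitz;
- some minimizer $\hat\theta$ of $F$ satisfies $\|\hat\theta\|\le R$;
- $\|X\|\le\chi$.

Let $W_T$ be the supremum of $F(\bar\theta)-F(\hat\theta)$ over these instances. Its natural scale is $\varepsilon_0=\chi R\rho/\sqrt n$, which bounds the excess risk of $\theta=0$ when $r=0$.

Step sizes are *admissible* if $\tau\sigma\|K\|^2\le1$ for every such instance. Since $n^2KK^\top=\operatorname{diag}(X_jX_j^\top)+L^2\otimes I$, we have
$$\tau\sigma(\chi^2+\|L\|^2)\le n^2\ \Longrightarrow\ \text{admissible}\ \Longrightarrow\ \tau\sigma\max\{\chi^2,\|L\|^2\}\le n^2.\tag{3}$$
Finally, define
$$p_j=L^\dagger(e_1-e_j),\qquad b=\max_j\|p_j\|,\qquad \Gamma(L)=\sqrt m\,\|L\|\,b,\qquad\kappa(L)=\|L\|\,\|L^\dagger\|.$$
The norm $\|p_j\|$ is the biharmonic distance between agents $1$ and $j$. Neither $\Gamma$ nor $\kappa$ changes when $L$ is rescaled. Since $Lp_j=e_1-e_j$, we always have $\|L\|b\ge\sqrt2$.

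**Theorem 1.** *Let $L$ be valid, let $\tau,\sigma$ be admissible, and put*
$$P=\frac{R^2(1+\chi^2b^2)}{\tau},\qquad Q=\frac{mn\rho^2}{\sigma}.$$
*Then, with $c=1/21000$, for every $T\ge1$,*
$$c\,\min\Big\{\varepsilon_0,\frac{P+Q}{T}\Big\}\le W_T\le\frac{P+Q}{T}.$$

By (3), $P+Q\ge2\sqrt{PQ}\ge2\Gamma\varepsilon_0$. Conversely, rescale $L$ to have norm $\chi$, and choose $\tau\sigma=n^2/(2\chi^2)$ with $P=Q$. Then
$$P+Q=2\varepsilon_0\sqrt{2m(1+\|L\|^2b^2)}\le4\Gamma\varepsilon_0.$$
So for $\epsilon<c$, reaching $W_T\le\epsilon\varepsilon_0$ takes $\Theta(\Gamma(L)/\epsilon)$ iterations with the best scale and admissible steps, even if these may depend on $T$.

For the steps prescribed in [1], $Q/T$ is half of (1). Thus (1) is sharp up to an absolute constant for those steps, on every graph, once it falls below $\varepsilon_0$. Other steps can do better. Indeed, (1) is at least $2\sqrt{2m}\,\kappa\varepsilon_0/T$, whereas the identity $\sum_j\|p_j\|^2=\|L^\dagger\|_F^2+m\|L^\dagger e_1\|^2$ and the bound $b\le\sqrt2\|L^\dagger\|$ give
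$$\kappa(L)\le\|L\|\,\|L^\dagger\|_F\le\Gamma(L)\le\sqrt{2m}\,\kappa(L).\tag{4}$$
The Frobenius norm shows that all small eigenvalues contribute to the worst case. This agrees with a speculation made in [1] from experiments.

We now optimize the weights. Let $\Gamma_{\rm unit}(G)$ be the value of $\Gamma$ for equal weights. Let $\Gamma_{\rm psd}(G)$ be its infimum over valid positive semidefinite $L$, and $\Gamma_{\rm sgn}(G)$ its infimum over all valid $L$. Define $\kappa_{\rm unit},\kappa_{\rm psd},\kappa_{\rm sgn}$ likewise. All our upper bounds for the semidefinite class use nonnegative weights.

**Theorem 2.**

*(a) Every connected graph has a valid $L$, supported on any prescribed spanning tree, with $\|L\|\le6$ and $b\le7\sqrt m$. Hence $\kappa(L)\le\Gamma(L)\le42m$.*

*(b) If $G$ is a tree, every valid $L$ has $\Gamma(L)\ge m/4$.*

*(c) Over connected graphs on $m$ vertices,*
$$\max_G\Gamma_{\rm unit}=\Theta(m^3),\qquad\max_G\Gamma_{\rm psd}=\Theta(m^2),\qquad\max_G\Gamma_{\rm sgn}=\Theta(m).$$
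*The same holds with $\kappa$ in place of $\Gamma$, and one tree attains all six orders.*

The weights in (a) are computed from depths and subtree sizes. Multiply them by $\chi/6$ and take
$$\tau=\frac{30\sqrt n\,R}{\chi\rho},\qquad\sigma=\frac{n^{3/2}\rho}{60\chi R}.$$
These steps are admissible by (3), do not depend on the network, and give $P,Q\le60m\varepsilon_0$. On every connected network, therefore,
$$F(\bar\theta)-F(\hat\theta)\le\frac{120\,m\,\chi R\rho}{\sqrt n\,T}.$$
By comparison, the network factor in (1) reaches order $m^{7/2}$ with equal weights and $m^{5/2}$ with the best nonnegative weights.

The next theorem limits the gain on an individual graph. Let $\operatorname{ecc}$ be the largest graph distance from agent 1, $\Delta(G)$ the maximum degree, and $\gamma$ the spectral gap of the unweighted Laplacian.

**Theorem 3.** *For every connected graph:*

*(a) $\Gamma_{\rm sgn}\ge\max\{\sqrt{2m},\operatorname{ecc}/2\}$.*

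*(b) $\Gamma_{\rm psd}\le\min\{17m\,\Gamma_{\rm sgn},\ 2\Delta(G)\,\Gamma_{\rm sgn}^2\}$.*

*(c) $\kappa_{\rm psd}\ge1/\gamma$ and $\kappa_{\rm sgn}\ge1/\sqrt{2\gamma}$. If $G$ is obtained by subdividing every edge of a connected graph once, both bounds are attained up to factors depending only on $\Delta(G)$.*

So negative weights gain at most a factor $O(m)$ in $\Gamma$, and at bounded degree the speedup is at most quadratic. The path attains both limits.

These results have three limitations. First, Theorem 1 concerns the averaged iterate of (2) with admissible steps and Lipschitz losses. Other algorithms can be faster; on a complete graph, exact aggregation avoids the factor $\sqrt m$. Second, the rates are worst-case and the constants are not optimized. Third, we have no formula for $\Gamma_{\rm sgn}$ on a general graph.

## 4 Examples

The experiments in [1] found that the star and the two-dimensional lattice deteriorate as agents are added. In the worst case, semidefinite reweighting improves neither by more than a constant factor. Negative weights improve both polynomially.

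**Proposition 4.** *The following orders hold up to absolute constants, wherever agent 1 is located.*

| Network | $\Gamma_{\rm unit}$ | $\Gamma_{\rm psd}$ | $\Gamma_{\rm sgn}$ |
|---|---|---|---|
| Complete graph | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ |
| Two equal cliques sharing a vertex | $m$ | $m$ | $\sqrt m$ |
| $\sqrt m\times\sqrt m$ lattice | $m$ | $m$ | $\sqrt{m\log m}$ |
| Star | $m^{3/2}$ | $m^{3/2}$ | $m$ |
| Path | $m^2$ | $m^2$ | $m$ |
| Broom | $m^3$ | $m^2$ | $m$ |

- *Two cliques.* Here $\kappa_{\rm psd}\ge m-1$ while $\kappa_{\rm sgn}\le3$. A cut vertex does not force a signed Laplacian to be ill-conditioned.
- *Lattice.* The last two entries are unchanged if diagonal neighbors are joined, as in [1]. The signed value is within a factor $O(\sqrt{\log m})$ of the diameter.
- *Broom.* This is a path on $\lfloor m/2\rfloor$ vertices, with the remaining vertices attached as leaves to one end. It is the tree in Theorem 2(c).

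## A Proof of Theorem 1

Both bounds come from the standard energy inequality for (2). For $\omega=(z,\lambda)$, write
$$\|\omega\|_*^2=\|z\|^2/\tau-2\lambda^\top Kz+\|\lambda\|^2/\sigma.$$
Since $\tau\sigma\|K\|^2\le1$, completing the square in either variable gives
$$\max\Big\{\frac{\|z-\tau K^\top\lambda\|^2}{\tau},\frac{\|\lambda-\sigma Kz\|^2}{\sigma}\Big\}\le\|\omega\|_*^2\le\frac{2\|z\|^2}{\tau}+\frac{2\|\lambda\|^2}{\sigma}.\tag{5}$$
Lemma 5 in Appendix D states that, for every comparison point $\omega=(z,\lambda)$,
$$\|\omega^t-\omega\|_*^2+2\sum_{s=1}^t\big(\mathcal E(z^s,\lambda)-\mathcal E(z,\lambda^s)\big)\le\|\omega\|_*^2.\tag{6}$$

### A.1 Upper bound

Take $z=(\hat\theta,V)$ with $V=\sum_jX_j\hat\theta_jp_j^\top$. Then $X_k\hat\theta_k+VLe_k$ equals $X\hat\theta$ for $k=1$ and vanishes otherwise. Hence $\mathcal E(z,\lambda^s)\le F(\hat\theta)$.

The matrix $V$ is the product of $X$ and the matrix with row blocks $\hat\theta_jp_j^\top$, so
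$$\|V\|_F^2\le\chi^2\sum_j\|\hat\theta_j\|^2\|p_j\|^2\le\chi^2R^2b^2.$$

Let every $\lambda_j$ equal one vector whose $i$th entry is a subgradient of $\ell_i$ at $(X\bar\theta)_i$. Then $\|\lambda\|^2\le mn\rho^2$. The terms containing $V^s$ cancel because $L\mathbf 1=0$, so convexity gives $\frac1T\sum_s\mathcal E(z^s,\lambda)\ge F(\bar\theta)$. Now (5) and (6) yield $W_T\le(P+Q)/T$.

### A.2 Reduction to scalar instances

We use $n$ identical samples and one nonzero column $a\chi\mathbf 1_n/\sqrt n$, where $0<a\le1$, held by an agent $k$. The loss is $\ell_i(u)=\varepsilon_0\varphi(\sqrt n\,u/(\chi R))$ for a 1-Lipschitz convex $\varphi$. The other agents have zero columns and zero regularizers, so their coefficients stay zero.

By symmetry, all vectors $v_j^t,\lambda_j^t$ are multiples of $\mathbf 1_n$. Measure $\theta$, $v_j$, $\lambda_j$ and $F$ in units of $R$, $R\mathbf 1_n/\sqrt n$, $\rho\mathbf 1_n$ and $\varepsilon_0$, respectively. The result is (2) with
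$$(L,\tau,\sigma)\ \text{ replaced by }\ \big(L/\chi,\ \tau\varepsilon_0/R^2,\ \sigma\varepsilon_0/(n\rho^2)\big).$$
This preserves the step condition and divides $P$ and $Q$ by $\varepsilon_0$. We may therefore assume $n=\chi=R=\rho=1$. Then $\theta\in\mathbb R$, $v,\lambda\in\mathbb R^m$, and
$$Kz=a\theta e_k+Lv,\qquad P=\frac{1+b^2}\tau,\qquad Q=\frac m\sigma,\qquad\tau\sigma\max\{1,\|L\|^2\}\le1.$$

Define a quadratic form on $\mathbb R^m$, and the inverse of its matrix, by
$$\mathcal N(f)=\frac{\|f\|^2}{\sigma T}+\tau T\|Lf\|^2,\qquad\Sigma=\Big(\frac I{\sigma T}+\tau TL^2\Big)^{-1}.$$
Also put $\mu^t=\lambda^t-\sigma Kz^t$. The dual proximal map acts only at agent 1, so (2) telescopes to
$$f^\top\mu^t=\sigma\sum_{s=1}^tf^\top Kz^s\qquad\text{whenever }f_1=0.\tag{7}$$

### A.3 Three hard instances

**The primal step is too short.** Take $k=1$, $a=1$, $r=0$ and $\varphi(u)=\eta|u-1|$, with $\eta=\min\{1,1/(\tau T)\}$. Since $\lambda^0=0$ and $|\lambda_1^t|\le\eta$, we have $\theta^t\le\tau\eta(t-1)$. Thus $\bar\theta\le1/2$, and
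$$W_T\ge\tfrac12\min\{1,1/(\tau T)\}.\tag{8}$$

**The response reaches an agent too slowly.** Suppose that $j\ne1$, $\nu\ge1$, and $f,g\in\mathbb R^m$ satisfy
$$f_1=0,\quad f_j=1,\quad g_1=1,\quad|g_j|\le1,\quad\mathcal N(f)\le\nu,\quad\mathcal N(g)\le\nu.$$
We claim that
$$W_T\ge\frac1{64\nu}.\tag{9}$$

Take $k=j$, $a=1$, $r=0$ and $\varphi(u)=\eta|u-1|$, with $\eta=1/(32\nu)$. The conjugate is $\varphi^*(x)=x$ on $[-\eta,\eta]$. For $\omega=(0,-\eta g)$, inequality (6) therefore gives
$$\|\omega^t-\omega\|_*^2\le\eta^2T\nu+2\eta\sum_{s=1}^t\big(g_j\theta^s+\langle Lg,v^s\rangle\big).\tag{10}$$
Let $H=\frac1T\max_{0\le t\le T}\|\omega^t-\omega\|_*^2$ and $Y=\sqrt H+\eta\sqrt\nu$. By (5),
$$\|v^{t+1}-\tau\eta Lg\|\le\sqrt{\tau TH},\qquad\|\mu^t+\eta g\|\le\sqrt{\sigma TH}.$$
Since $\mathcal N(g)\le\nu$, it follows that $\|v^t\|\le\sqrt{\tau T}\,Y$ and $\|\mu^t\|\le\sqrt{\sigma T}\,Y$ for $t\le T$. In particular, $|\langle Lf,v^s\rangle|$ and $|\langle Lg,v^s\rangle|$ are at most $\sqrt\nu\,Y$. By (7),
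$$\Big|\sum_{s=1}^t\theta^s\Big|=\Big|\frac{f^\top\mu^t}\sigma-\sum_{s=1}^t\langle Lf,v^s\rangle\Big|\le2T\sqrt\nu\,Y.$$
Substituting into (10) gives $(Y-\eta\sqrt\nu)^2\le\eta^2\nu+6\eta\sqrt\nu\,Y$, that is, $Y\le8\eta\sqrt\nu$. Hence $|\bar\theta|\le16\eta\nu=1/2$. The excess risk is at least $\eta/2$, which proves (9).

**The dual variable responds too slowly.** Suppose that $\nu\ge\max\{\Sigma_{kk},1/(\tau T)\}$ for some agent $k$. We claim that
$$W_T\ge\frac1{10240\,\nu}.\tag{11}$$

Let $\eta=1/(640\nu)$ and $a^2=\eta/(\tau T)\le1$. Take $\varphi(u)=|u|$ and $r_k(\theta)=-a\theta/2$. The minimizer is $0$, and the excess risk is at least $a|\bar\theta|/2$. With $\Lambda^t=\sum_{s<t}\lambda^s$, the primal updates give
$$\theta^t=\tau a\,(t/2-\Lambda^t_k),\qquad v^t=-\tau L\Lambda^t.$$

We show by induction that $|\Lambda_k^t|\le T/8$ for $t\le T$. Suppose this holds up to some $t<T$. Then $|a\theta^s|\le\eta$ for $s\le t$, and (6) with $\omega=0$ gives $\|\omega^s\|_*^2\le T\eta$. By (5), $\|v^s\|\le\sqrt{\tau T\eta}$ for $s\le t+1$. For $s\le t$ we also get
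$$\|\lambda^s\|\le\|\mu^s\|+\sigma|a\theta^s|+\sigma\|L\|\|v^s\|\le3\sqrt{\sigma T\eta},$$
using $\sigma\eta=\sigma\tau a^2T\le T$ and $\tau\sigma\|L\|^2\le1$. Thus $\mathcal N(\Lambda^{t+1})\le10T^2\eta$. Cauchy–Schwarz gives
$$(\Lambda_k^{t+1})^2\le\Sigma_{kk}\,\mathcal N(\Lambda^{t+1})\le T^2/64,$$
which completes the induction. Therefore $a\bar\theta\ge\tau a^2T/8=\eta/8$, and (11) follows.

### A.4 Combining the instances

Write $W=W_T$. There is nothing to prove unless $W\le c$, which we now assume. By (8), $1/(\tau T)\le2W\le1$. Applying (11) with $\nu=\max\{\Sigma_{kk},1\}$ gives
$$\Sigma_{kk}\ge\frac1{10240\,W}\ge2\qquad\text{for every }k.\tag{12}$$

*First, $Q\le T$.* Suppose not. Since $\Sigma\preceq\sigma TI$, we have $\sum_j\Sigma_{1j}^2\le\sigma T\Sigma_{11}<m\Sigma_{11}$. So some $j$ has $\Sigma_{1j}^2<\Sigma_{11}$, and $j\neq1$ by (12). Put
$$\alpha=\Sigma_{jj}-\frac{\Sigma_{1j}^2}{\Sigma_{11}}\ge1,\qquad g=\frac{\Sigma e_1}{\Sigma_{11}},\qquad f=\frac{\Sigma e_j-\Sigma_{1j}g}\alpha.$$
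Then $\mathcal N(g)=1/\Sigma_{11}$ and $\mathcal N(f)=1/\alpha$, and the conditions of (9) hold with $\nu=1$. This gives $W\ge1/64$, a contradiction.

*Next, we bound $P$.* Choose $j$ with $\|p_j\|=b$, and take $g=\mathbf 1$ and $f_k=\langle p_k,p_j\rangle/b^2$. Then $f_1=0$, $f_j=1$, $|f_k|\le1$ and $Lf=-p_j/b^2$. Since $Q\le T$, we may apply (9) with $\nu=1+\tau T/b^2$. It gives
$$\frac{\tau T}{b^2}\ge\frac1{64W}-1\ge\frac1{65W}.$$
Together with $1/(\tau T)\le2W$, this shows $P/T\le67W$.

*Finally, we bound $Q$.* The vector $L^\dagger e_1$ is the average of the $p_k$, so
$$\Sigma_{11}\le\frac{\sigma T}m+\frac{\|L^\dagger e_1\|^2}{\tau T}\le\frac TQ+\frac PT\le\frac{2T}Q.$$
By (12), $Q/T\le20480W$. Hence $(P+Q)/T\le21000W$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Weights on a spanning tree

Root a spanning tree at agent 1, and give all other edges weight zero. For a vertex $u\ne1$, let $u'$ be its parent and $w_u$ the weight of $\{u,u'\}$. Let $S_u$ be the subtree rooted at $u$, and $s_u=|S_u|$, with $s_1=m$. Then
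$$L\mathbf 1_{S_u}=w_u(e_u-e_{u'}).\tag{13}$$
If all $w_u\ne0$, the range of $L$ therefore has dimension $m-1$, so $L$ is valid. Let $\pi_j$ be the set of non-root vertices on the path from $1$ to $j$. Summing (13) along this path gives
$$\|p_j\|\le\Big\|\sum_{u\in\pi_j}\mathbf 1_{S_u}/w_u\Big\|.\tag{14}$$

Call the edge $\{u,u'\}$ *heavy* if $s_u>s_{u'}/2$, and *light* otherwise. Each vertex has at most one heavy edge to a child. After a path from the root has crossed $k$ light edges, the current subtree has at most $m2^{-k}$ vertices.

**Signed weights: Theorem 2(a).** Give each heavy edge the weight $(-1)^{\operatorname{depth}(u)}$. Give each light edge the weight $\pm\sqrt{s_u/s_{u'}}$. At each parent, choose the signs of its light edges one at a time, each opposite to the running sum. That sum then stays in $[-1,1]$.

Every diagonal entry of $L$ now has magnitude at most $3$. The off-diagonal part is $U+U^\top$, where $U_{uu'}=-w_u$. The columns of $U$ have disjoint supports and squared norms at most $2$. Hence $\|L\|\le3+2\sqrt2<6$.

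Split the sum in (14) into light edges and maximal runs of heavy edges. Within a run the sets are nested and the signs alternate, so the contribution has entries in $\{0,\pm1\}$. The run that follows $k$ light edges thus contributes norm at most $\sqrt{m2^{-k}}$. The next light edge contributes $\sqrt{s_u}/|w_u|=\sqrt{s_{u'}}\le\sqrt{m2^{-k}}$. Therefore
$$b\le2\sqrt m\sum_{k\ge0}2^{-k/2}<7\sqrt m.$$

**Nonnegative weights.** Use a breadth-first tree with $w_u=s_u/s_{u'}$. Weighted degrees are at most $2$, so $\|L\|\le4$. Each edge contributes norm $s_{u'}/\sqrt{s_u}$ to (14). This is at most $\sqrt{2m}$ for a heavy edge, and at most $m2^{-k}$ for a light edge preceded by $k$ others. Hence $b\le\sqrt{2m}\operatorname{ecc}+2m$, and
$$\Gamma_{\rm psd}\le4\sqrt2\,m\operatorname{ecc}+8m^{3/2}.\tag{15}$$

### B.2 Lower bounds for arbitrary weights

**Theorem 2(b).** Choose a vertex $o$ of the tree whose removal leaves components of size at most $m/2$. Let a component $S$ be attached by the edge $\{u,o\}$. As in (13),
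$$\mathbf 1_S-\tfrac{|S|}m\mathbf 1=w_{uo}L^\dagger(e_u-e_o)=w_{uo}(p_o-p_u).$$
Taking squared norms gives
$$|S|/2\le4b^2w_{uo}^2.\tag{16}$$
Sum over the components and use $\sum_uw_{uo}^2\le\|L\|^2$. This yields $\Gamma^2\ge m(m-1)/8\ge m^2/16$.

**Theorem 3(a).** We already know that $\|L\|b\ge\sqrt2$. Let $f_j$ be the graph distance from $1$ to $j$. With vertices grouped by distance, $L$ is block tridiagonal. Its block superdiagonal part $U$ has norm at most $\|L\|$, and $Lf=(U-U^\top)\mathbf 1$. For a farthest agent $j$,
$$\operatorname{ecc}=|\langle p_j,Lf\rangle|\le2b\|L\|\sqrt m=2\Gamma.$$

**Theorem 3(b).** The first bound follows from (15) and part (a), since $12\sqrt2<17$.

For the second, let $L$ be valid with $\|L\|=1$, and let $\tilde L$ have the weights $w_{jk}^2$. These are nonnegative with connected support, so $\tilde L$ is valid. Its weighted degrees are at most $1$, so $\|\tilde L\|\le2$. Cauchy–Schwarz in each row gives $\|Lf\|^2\le2\Delta(G)f^\top\tilde Lf$, and hence
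$$(f_1-f_j)^2\le2\Delta(G)\,b^2f^\top\tilde Lf.$$
Taking $f=\tilde L^\dagger(e_1-e_j)$ shows that the effective resistance between $1$ and $j$ in $\tilde L$ is at most $2\Delta(G)b^2$. Lemma 6(b) gives $\Gamma(\tilde L)\le2\Delta(G)mb^2=2\Delta(G)\Gamma(L)^2$.

**The inequalities in Theorem 3(c).** Let $f\perp\mathbf 1$ be a unit eigenvector of the unweighted Laplacian with eigenvalue $\gamma$. By Lemma 6(a),
$$\|L^\dagger\|^{-1}\le\|Lf\|\le\|L\|\sqrt{2\gamma}.$$
If $L\succeq0$, we also have $\|L^\dagger\|^{-1}\le f^\top Lf\le\|L\|\gamma$.

### B.3 The worst networks

With unit weights, $\|L\|\le m$ and all effective resistances are less than $m$. Lemma 6(b) gives $\Gamma_{\rm unit}\le m^3$. The other two upper bounds in Theorem 2(c) are (15) and Theorem 2(a). By (4), all three apply to $\kappa$ as well.

On the broom, let $f$ be the distance from the free end of the path. Its squared differences along edges sum to $m-1$, while its squared distance from the constant vectors is $\Omega(m^3)$. Hence $\gamma=O(m^{-2})$. The maximum degree is at least $m/2$, so $\kappa_{\rm unit}=\Omega(m^3)$. Theorem 3(c) gives $\kappa_{\rm psd}=\Omega(m^2)$ and $\kappa_{\rm sgn}=\Omega(m)$. By (4), these lower bounds apply to $\Gamma$ as well.

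### B.4 Subdivided graphs

Let $G$ be the subdivision of $G_0$. Constants in this subsection may depend on $\Delta(G)$. Unit weights give $\kappa_{\rm psd}\le2\Delta(G)/\gamma$.

Let $\gamma_0$ be the spectral gap of $G_0$. Extending its eigenvector to the new vertices by averaging shows $\gamma\le\gamma_0/2$. Put $\eta=\min\{1/2,\sqrt{\gamma_0}\}$. Orient each edge $e=(j,k)$ of $G_0$, and give its two halves $\{j,e\}$ and $\{e,k\}$ the weights $\eta+1$ and $\eta-1$.

Change coordinates from $x_e$ to $\xi_e=x_e-(x_j+x_k)/2$, keeping the values $x^0$ on the original vertices. With $B$ the incidence matrix of $G_0$,
$$x^\top Lx=\tfrac\eta2\|Bx^0\|^2+2\xi^\top Bx^0+2\eta\|\xi\|^2.$$
The singular value decomposition of $B$ splits this form into one zero eigenvalue, eigenvalues $2\eta$ on $\ker B^\top$, and blocks
$$\begin{pmatrix}\eta s^2/2&s\\s&2\eta\end{pmatrix},\qquad\eta\le s\le\sqrt{2\Delta(G)}.$$
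Each block has norm $O(s)$ and determinant $-(1-\eta^2)s^2$. So all nonzero eigenvalues have magnitude between $\Omega(\eta)$ and $O(1)$.

The coordinate change and its inverse have norm $O(1)$. By Ostrowski's theorem [18, Theorem 4.5.9], a congruence by an invertible matrix multiplies each ordered eigenvalue by a factor between that matrix's extreme squared singular values. Thus $L$ is valid and $\kappa(L)=O(1/\eta)=O(\gamma^{-1/2})$. ∎

## C Proof of Proposition 4

### C.1 Complete graph and trees

The complete graph has $\kappa_{\rm unit}=1$, so its row follows from (4) and Theorem 3(a). The broom was treated in B.3. The signed entries for the star and the path follow from Theorem 2(a,b).

For the path, Lemma 6(b) gives $\Gamma_{\rm unit}\le2m^2$, and $\Gamma_{\rm psd}\ge1/\gamma=\Omega(m^2)$.

For the star, $\kappa_{\rm unit}\le m$, so $\Gamma_{\rm unit}=O(m^{3/2})$. If $L\succeq0$, every weight is nonnegative, being the diagonal entry at a leaf. By (16), each is at least $1/(\sqrt8\,b)$. Their sum is the diagonal entry at the center, so $\|L\|b\ge(m-1)/\sqrt8$.

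### C.2 Two cliques

Let $o$ be the shared vertex, and let $S_1,S_2$ be the remaining parts, each of size $s$. Since $\mathbf 1_{S_1}^\top L\mathbf 1_{S_2}=0$ and $\mathbf 1_{S_1}+\mathbf 1_{S_2}=\mathbf 1-e_o$, the vector $f=\mathbf 1_{S_1}-\mathbf 1_{S_2}$ satisfies $f^\top Lf=L_{oo}\le\|L\|$. Hence $\Gamma_{\rm psd}\ge\kappa_{\rm psd}\ge m-1$.

With unit weights, $f$ has eigenvalue $1$, and the other nonzero eigenvalues lie in $[s+1,m]$. So $\|L^\dagger e_j\|^2=O(1/m)$ and $\Gamma_{\rm unit}=O(m)$.

Now put $\eta=s^{-1/2}$. Use weight $2/s$ inside each $S_i$, weight $\eta$ from $o$ to $S_1$, and weight $-\eta$ from $o$ to $S_2$. Zero-sum vectors supported on $S_1$ or on $S_2$ have eigenvalue $2+\eta$ or $2-\eta$. In the orthonormal basis $(\eta\mathbf 1_{S_1},e_o,\eta\mathbf 1_{S_2})$ of the remaining space, $L$ is
$$\begin{pmatrix}\eta&-1&0\\-1&0&1\\0&1&-\eta\end{pmatrix},$$
with eigenvalues $0$ and $\pm\sqrt{2+\eta^2}$. Thus $L$ is valid and $\kappa(L)\le3$. By (4) and Theorem 3(a), $\Gamma_{\rm sgn}=\Theta(\sqrt m)$.

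### C.3 The lattice

Let $m=N^2$. For $0\le l,i<N$, put $\phi_l=\pi l/N$ and $c_l(i)=\cos(\phi_l(i+\frac12))$. The vectors $c_l$ are orthogonal, and after normalization their squared entries are at most $2/N$.

**Semidefinite weights.** The unweighted Laplacian has eigenvectors $c_k\otimes c_l$ with eigenvalues of order $(k^2+l^2)/m$. Hence
$$\|L^\dagger e_j\|^2=O\Big(m\sum_{(k,l)\ne0}(k^2+l^2)^{-2}\Big)=O(m),$$
and $\Gamma_{\rm unit}=O(m)$. A coordinate function shows $\gamma=O(1/m)$, with or without diagonal edges. So $\Gamma_{\rm psd}=\Omega(m)$.

**Signed lower bound.** Let $f_j=\log(1+k)$ when agent $j$ is at $\ell_\infty$-distance $k$ from agent 1. With or without diagonals, $O(k)$ edges join distances $k-1$ and $k$, and $f$ changes by at most $1/k$ along each. Lemma 6(a) gives $\|Lf\|=O(\|L\|\sqrt{\log N})$. Some $j$ has $|\langle p_j,Lf\rangle|=f_j=\Omega(\log N)$. Thus $\|L\|b=\Omega(\sqrt{\log N})$.

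**Signed construction.** On $\mathbb R^N$, with the conventions $x_{-1}=x_0$ and $x_N=x_{N-1}$, define the symmetric matrices
$$(Zx)_i=(-1)^i(x_{i-1}-x_{i+1}),\qquad(Cx)_i=\tfrac12(x_{i-1}+x_{i+1}),\qquad(Jx)_i=(-1)^ix_i.$$
Here $Z$ is the Laplacian of the path with alternating weights. Write $Z=A+E$, where $E$ is its diagonal part, which is supported on the two endpoints. Set
$$L=A\otimes I+E\otimes C+J\otimes Z.$$
This matrix is symmetric, annihilates $\mathbf 1$, and has off-diagonal entries only on horizontal and vertical lattice edges. It is therefore a weighted Laplacian, and $\|L\|\le5$.

The addition formulas give $Cc_l=\cos\phi_l\,c_l$, $Zc_0=0$, and $Zc_l=2\sin\phi_l\,c_{N-l}$ for $l\ge1$. Hence $CZ=-ZC$. Also $AJ=-JA$ and $EJ=JE$. So the last term of $L$ anticommutes with the first two, and $L^2$ acts on $\mathbb R^N\otimes c_l$ as
$$M_l=(A+\cos\phi_l\,E)^2+4\sin^2\phi_l\,I.$$
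The kernel of $M_0=Z^2$ consists of the constants, and $M_l\succ0$ for $l\ge1$. Thus $L$ is valid.

Fix $l\ge1$, and put $s=2\sin\phi_l\ge4/N$. For $x\in\mathbb R^N$, let $y=(A+\cos\phi_l\,E)x$. At interior indices, $|y_k|=|x_{k+1}-x_{k-1}|$. Each parity class has at least $N/3$ indices. Comparing $x_i^2$ with the smallest squared entry in its class gives
$$x_i^2\le\frac3N\|x\|^2+\sum_{k=1}^{N-2}|x_{k+1}^2-x_{k-1}^2|\le s\|x\|^2+2\|x\|\|y\|\le\frac2s\,x^\top M_lx.$$
Therefore $(M_l^{-1})_{ii}\le1/\sin\phi_l$. For $l=0$, we have $(M_0^\dagger)_{ii}\le\frac2N\sum_{k=1}^{N-1}(2\sin\phi_k)^{-2}=O(N)$. Summing over $l$,
$$\|L^\dagger e_j\|^2\le O(1)+\frac2N\sum_{l=1}^{N-1}\frac1{\sin\phi_l}=O(\log N).$$
Hence $\Gamma(L)=O(\sqrt{m\log m})$. If diagonal edges are present, giving them weight zero preserves the upper bounds on $\Gamma_{\rm psd}$ and $\Gamma_{\rm sgn}$. ∎

## D Auxiliary lemmas

The first lemma is the basic estimate of [17]. We include its short proof because we need the term $\|\omega^t-\omega\|_*^2$.

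**Lemma 5.** *If $\tau\sigma\|K\|^2\le1$, the iterates (2) satisfy (6) for all $z\in\operatorname{dom}r$ and $\lambda\in\operatorname{dom}h^*$.*

*Proof.* The optimality conditions of the two proximal steps are
$$\frac{z^t-z^{t+1}}\tau-K^\top(\lambda^t-\lambda^{t+1})\in\partial_z\mathcal E(\omega^{t+1}),\qquad
\frac{\lambda^t-\lambda^{t+1}}\sigma-K(z^t-z^{t+1})\in\partial_\lambda(-\mathcal E)(\omega^{t+1}).$$
By convexity in $z$ and concavity in $\lambda$,
$$\mathcal E(z^{t+1},\lambda)-\mathcal E(z,\lambda^{t+1})\le\langle\omega^t-\omega^{t+1},\omega^{t+1}-\omega\rangle_*\le\tfrac12\|\omega^t-\omega\|_*^2-\tfrac12\|\omega^{t+1}-\omega\|_*^2.$$
The last step uses that the form is positive semidefinite. Sum over $t$ and use $\omega^0=0$. ∎

**Lemma 6.** *Let $L$ be valid, and put $\mathcal D(f)=\sum_{\{j,k\}\in E(G)}(f_j-f_k)^2$.*

*(a) For every $f$, $\ f^\top Lf\le\|L\|\,\mathcal D(f)$ and $\|Lf\|^2\le2\|L\|^2\mathcal D(f)$.*

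*(b) If the weights are nonnegative, then $\|p_j\|\le\frac12\sqrt m\,\mathcal R_j$, where $\mathcal R_j=(e_1-e_j)^\top L^\dagger(e_1-e_j)$ is the effective resistance.*

*Proof.* Every row of $L$ has Euclidean norm at most $\|L\|$. In particular $|w_{jk}|\le\|L\|$, which gives the first inequality in (a). Cauchy–Schwarz gives $(Lf)_j^2\le\|L\|^2\sum_{k\sim j}(f_j-f_k)^2$, and summing over $j$ gives the second.

For (b), the maximum principle places all entries of $p_j$ between its entries at $j$ and at $1$. This interval has length $\mathcal R_j$. The entries have mean zero, so their mean square is at most $\mathcal R_j^2/4$. ∎
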